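# A 0–½–1 Law for Additive Conditional Independence and Its Higher-Order Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive conditional independence removes an edge from a network when all functions of its two end variables have uncorrelated residuals after additive regression on the other variables. We determine, at the population level, how closely this criterion follows conditional independence, and what is gained by allowing interactions of order $r$ in the regression. For every graph and every pair of nonadjacent nodes, the supremum of the residual covariance over Markov distributions and unit-variance functions is exactly $0$, $1/2$ or $1$. The value depends only on $r$, the two degrees, and the size of a smallest separator. Whenever it is not $0$, the false edge is present in almost every gaussian copula model on the graph. Thus, for almost every such model on a 2-connected $d$-regular graph, the criterion returns the complete graph when $r<d$ and the true graph when $r\ge d$. Finally, on every $(r+1)$-connected graph we construct positive Markov fields, on large finite alphabets, whose residual covariances and correlations are arbitrarily close to any prescribed array with entries in $[0,1]$. The connectivity condition is sharp.

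**Key words and phrases:** Additive conditional independence; additive precision operator; copula; functional ANOVA; Markov random field; vertex connectivity; Wiener chaos.

## 1 Introduction

In a gaussian graphical model, a missing edge can be detected by checking that two linear regression residuals are uncorrelated. Li, Chun, and Zhao (2014) carried this idea to nonparametric models through additive conditional independence (ACI), which requires only one-dimensional kernels. For later developments, see Lee, Li, and Zhao (2016), Tao, Li, and Xue (2021), and Lin, Lee, Zhang, Li, and Xue (2026).

Specifically, let $X=(X^1,\dots,X^p)^\top$. The conditional independence graph omits the edge $\{i,j\}$ when

$$X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}. \tag{1}$$

The ACI graph omits it when

$$\operatorname{cov}\{f(X^i)-Pf(X^i),\ g(X^j)-Pg(X^j)\}=0 \tag{2}$$

for all square-integrable $f$ and $g$, where $P$ projects onto the additive functions of $X^{-(i,j)}$. Li et al. proved that (2) implies (1) under a gaussian copula. They noted that the converse fails, but judged the failure negligible: for their random matrices, a bound on the covariance of unit-variance functions averaged below $0.005$.

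However, the failure can be large. Let $X^3,X^4,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, and put

$$X^l=\sqrt{0.45}\,(X^3+X^4)+\sqrt{0.1}\,\varepsilon_l,\qquad l=1,2.$$

Then (1) holds for the pair $\{1,2\}$. For the normalized fourth Hermite polynomial, the covariance in (2) is $0.9^4\times 7/8\approx0.57$; see (12) below. The natural remedy is to let $P$ project onto sums of functions of at most $r$ variables, as in functional ANOVA (Stone, 1994), at the price of $r$-dimensional kernels. We determine exactly when this remedy removes the false edges, and how large they can be when it does not.

The closest earlier results are sufficient conditions and individual examples. For discrete variables, Loh and Wainwright (2013) showed that a separating node produces a zero in the inverse covariance matrix of the node indicators. They also showed that interactions of order $d$ suffice at a node of degree at most $d$. They gave a numerical counterexample on the four-cycle and remarked that failure is generic beyond graphs with singleton separators. Tao et al. (2021) proved that a separator of size two implies ACI in symmetric Ising models, and gave a five-node counterexample with a larger separator. Morrison, Baptista, and Basor (2022) showed that certain marginal transformations approximately preserve the sparsity of a gaussian precision matrix near the identity. Residual covariances also underlie the test of Shah and Peters (2020), and Maia Polo, Sun, and Banerjee (2023) studied regression-based tests under misspecification.

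The zero case of our Theorem 1 extends the sufficient conditions of Loh and Wainwright. Our main contributions are the converse results: the sharp constants for every graph and every order, the exact generic gaussian graph for every order, and the simultaneous approximation of arbitrary residual covariances.

Section 2 defines the criterion of order $r$, and section 3 gives its worst case on a given graph. Section 4 treats gaussian copulas. Section 5 prescribes all pairs at once, and section 6 concludes. The Appendix contains the proofs.

## 2 Residual covariance of order $r$

Let $\Gamma=\{1,\dots,p\}$ and let $\mathcal G=(\Gamma,\mathcal E)$ be an undirected graph. For $T\subseteq\Gamma$, let $L_2(T)$ be the space of square-integrable functions of $X^T$, including constants, and let $E_T$ be conditional expectation given $X^T$. Inner products and norms are those of $L_2$.

Fix an integer $r\ge1$ and distinct nodes $i,j$. Put $W=\Gamma\setminus\{i,j\}$ and

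$$\mathcal A_r=\text{the closure of }\sum_{T\subseteq W,\ |T|\le r}L_2(T).$$

Let $P$ be the orthogonal projection onto $\mathcal A_r$, and let $R=I-P$.

**Definition 1.** The *residual covariance* and *residual correlation* of order $r$ are

$$\rho_r(i,j)=\sup_{\|f\|,\|g\|\le1}|\langle Rf,Rg\rangle|,\qquad \pi_r(i,j)=\sup_{\|Rf\|,\|Rg\|\le1}|\langle Rf,Rg\rangle|,$$

where $f\in L_2(i)$ and $g\in L_2(j)$. The *graph of order $r$* joins $i$ and $j$ when $\rho_r(i,j)>0$.

We have $0\le\rho_r\le\pi_r\le1$, and the two quantities vanish together. The graph of order $1$ is the ACI graph for the full $L_2$ spaces. The number $\rho_1$ is the norm of the additive conditional covariance operator of Li et al. (2014), and $\pi_1$ corresponds to the additive partial correlation of Lee et al. (2016).

A law is *Markov* on $\mathcal G$ if $X^A\perp\!\!\!\perp X^B\mid X^S$ whenever $S$ separates $A$ from $B$. A law on a finite product space is *pairwise* on $\mathcal G$ if its mass function is a product of nonnegative factors attached to the nodes and edges. Pairwise laws are Markov (Lauritzen, 1996, Proposition 3.8).

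**Definition 2.** Let $\mathcal M(\mathcal G)$ be the class of all Markov laws on $\mathcal G$. Let $\mathcal M_+(\mathcal G)$ be the class of strictly positive pairwise laws, on arbitrary finite alphabets, whose conditional independence graph is exactly $\mathcal G$.

For nonadjacent $i,j$, let $d(i,j)$ be the smaller of their degrees, and let $\kappa(i,j)$ be the smallest size of a subset of $W$ separating them. By Menger's theorem, $\kappa(i,j)$ is also the largest number of internally disjoint paths from $i$ to $j$. In particular, $\kappa(i,j)\le d(i,j)$.

## 3 The worst case on a given graph

For nonadjacent nodes, define

$$c_r(i,j)=\begin{cases}0,&\kappa(i,j)\le1\ \text{ or }\ d(i,j)\le r,\\ 1/2,&2\le\kappa(i,j)\le r<d(i,j),\\ 1,&\kappa(i,j)>r.\end{cases}$$

The next theorem identifies this number as the worst-case strength of a false edge.

**Theorem 1.** *Let $\mathcal G$ be any graph, let $i,j$ be nonadjacent, and let $r\ge1$. Then*

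$$\sup_{\mathcal M(\mathcal G)}\rho_r(i,j)=\sup_{\mathcal M_+(\mathcal G)}\rho_r(i,j)=c_r(i,j).$$

*Over either class, the supremum of $\pi_r(i,j)$ is $0$ if $c_r(i,j)=0$, and is $1$ otherwise.*

The middle case first occurs at $r=2$. For example, take two cliques of size $r+2$ that share two nodes, with $i$ and $j$ on opposite sides. Regression on all functions of the two shared variables leaves uncorrelated residuals. The space $\mathcal A_r$ contains those functions, but its additional terms can raise the residual covariance arbitrarily close to $1/2$ and the residual correlation arbitrarily close to $1$. So it is not enough for the kernel dimension to match the size of a separator.

The lower bounds use two lemmas. The first allows us to work with laws that have zeros.

**Lemma 1.** *Let $\mu$ be pairwise on $\mathcal G$, with at least two points in each alphabet. There are laws $\mu_k\in\mathcal M_+(\mathcal G)$ converging to $\mu$ such that, for every pair $i,j$ and every $r$:*

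1. *the lower limits of $\rho_r(i,j)$ and $\pi_r(i,j)$ under $\mu_k$ are at least their values under $\mu$;*
2. *both converge to their values under $\mu$, provided that under $\mu$ the one-dimensional marginals are positive and $R$ annihilates no nonconstant member of $L_2(i)$ or $L_2(j)$.*

The second finds a standard subgraph whenever $c_r(i,j)>0$.

**Lemma 2.** *Suppose $i,j$ are nonadjacent, $\kappa(i,j)\ge2$ and $d(i,j)>r$. Then, for some $m\ge2$ and $n\ge0$ with $m+n=r+1$, there are $m$ internally disjoint paths from $i$ to $j$, a set $A$ of $n$ neighbors of $i$, and a set $B$ of $n$ neighbors of $j$, such that $A$ and $B$ are disjoint from each other and from the paths.*

## 4 Gaussian copula models

The examples behind Theorem 1 are nearly deterministic. We now show that the same false edges occur in almost every gaussian model.

Let $\mathcal K(\mathcal G)$ be the set of positive definite matrices $K$ with $K_{uv}=0$ for all distinct nonadjacent $u,v$. It is an open subset of $\mathbb R^{p+|\mathcal E|}$. We say that $X$ has a gaussian copula with precision matrix $K$ if some measurable injective transformations of its coordinates are jointly $N(0,K^{-1})$.

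**Theorem 2.** *For every graph $\mathcal G$ there is a nonzero polynomial on $\mathcal K(\mathcal G)$ with the following property. Suppose $X$ has a gaussian copula with precision matrix $K\in\mathcal K(\mathcal G)$, and the polynomial does not vanish at $K$. Then, for every $r\ge1$, the graph of order $r$ has edge set*

$$\mathcal E\ \cup\ \big\{\{i,j\}\notin\mathcal E:\ \kappa(i,j)\ge2,\ d(i,j)>r\big\}.$$

In words, outside a null set of parameters, the criterion adds an edge between any two nodes that lie on a common cycle and both have degree greater than $r$. This determines the kernel dimension required.

**Corollary 1.** *For almost every $K\in\mathcal K(\mathcal G)$, the graph of order $r$ equals $\mathcal G$ if and only if $r\ge d(i,j)$ for all nonadjacent $i,j$ on a common cycle. If $\mathcal G$ is 2-connected and $d$-regular, then for almost every $K$ this graph is complete when $r<d$ and equals $\mathcal G$ when $r\ge d$.*

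On a large square grid, for instance, three-dimensional kernels generically join every two interior nodes, while four-dimensional kernels recover the grid.

Theorem 2 does not say that the false edges are strong. The next proposition gives the best bound on their strength that depends only on $r$ and the two multiple correlations.

**Proposition 1.** *Let $X$ be a nonsingular gaussian vector satisfying (1). Let $\lambda_i,\lambda_j$ be the multiple correlations of $X^i,X^j$ with $X^W$. Then*

$$\rho_r(i,j)\le\pi_r(i,j)\le(\lambda_i\lambda_j)^{r+1}.$$

*For any fixed $\lambda_i,\lambda_j\in[0,1)$, there are such vectors with $\rho_r(i,j)\to(\lambda_i\lambda_j)^{r+1}$ as $p\to\infty$. If $\lambda_i,\lambda_j$ are unrestricted, the supremum of $\rho_r(i,j)$ is $1$ already for $p=r+3$.*

Thus the approximate agreement observed by Li et al. (2014) is guaranteed under weak dependence, but does not hold uniformly over gaussian copulas.

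## 5 Prescribing all pairs at once

In practice an edge is kept when its estimated strength exceeds a threshold. One might hope that true edges are at least stronger than false ones. The next theorem rules out any general guarantee of this kind. Recall that a graph with $p\ge r+2$ nodes is *$(r+1)$-connected* if it stays connected after the deletion of any set of at most $r$ nodes.

**Theorem 3.** *Let $r\ge1$ and $p\ge r+2$. The following statements are equivalent:*

1. *$\mathcal G$ is $(r+1)$-connected;*
2. *for every symmetric array $\theta_{ij}\in[0,1]$ and every $\epsilon>0$, some law in $\mathcal M_+(\mathcal G)$ satisfies*
$$|\rho_r(i,j)-\theta_{ij}|<\epsilon,\qquad|\pi_r(i,j)-\theta_{ij}|<\epsilon\qquad\text{for all }i\ne j.$$

Take $\theta_{ij}=0$ on the edges of an $(r+1)$-connected graph and $\theta_{ij}=1$ elsewhere. Then every threshold in $[\epsilon,1-\epsilon]$, applied to either quantity, returns exactly the complement of the true graph.

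For $r=1$ the construction also controls the additive precision operator. Let $\Upsilon$ be the matrix of covariance operators between the centered spaces $L_2(1),\dots,L_2(p)$, whose diagonal blocks are identities. The additive precision operator of Li et al. (2014) is $\Theta=\Upsilon^{-1}$.

**Corollary 2.** *Let $\mathcal G$ be 2-connected, let $\theta_{ij}\in[0,b]$ be a symmetric array with $b<1$, and let $\epsilon>0$. For some law in $\mathcal M_+(\mathcal G)$, the operator $\Upsilon$ is invertible, $\|\Upsilon-I\|<b+\epsilon$, and*

$$\Big|\,\|\Theta_{ij}\|-\frac{\theta_{ij}}{1-\theta_{ij}^2}\Big|<\epsilon\qquad\text{for all }i\ne j.$$

Hence a well-conditioned $\Upsilon$ does not prevent false edges from outranking all true ones.

## 6 Conclusions

We have determined which conditional independences between two nodes, given all the others, are preserved by regression with interactions of order $r$. Preservation is guaranteed by the graph exactly when the nodes can be separated by at most one node or one of them has degree at most $r$. Otherwise it fails for almost every gaussian copula, and the worst residual covariance over Markov laws is $1/2$ or $1$.

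These results do not affect the use of ACI as a relation in its own right, or its equivalence to conditional independence under a gaussian copula when each function space is spanned by the copula transformation. They limit the reading of its nonparametric graph as a conditional independence graph.

All our statements concern population quantities. Two quantitative questions remain: the supremum of $\rho_r(i,j)$ over gaussian laws on a given sparse graph, and the smallest alphabets for which Theorem 3 holds. The alphabets we use are very large.

## Appendix: proofs

### Proof of Lemma 1

Perturb the factors of $\mu$ by amounts tending to zero, so that every factor is positive and every edge factor, viewed as a matrix, has rank at least two. Normalize to obtain $\mu_k$. For an edge $\{u,v\}$, the conditional mass function of $(X^u,X^v)$ given the rest is the edge factor with its rows and columns multiplied by positive numbers. It is therefore not a product, and $\mu_k\in\mathcal M_+(\mathcal G)$.

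For any function $\phi$ on the product space,

$$\|R\phi\|^2=\min_h\sum_x\mu(x)\{\phi(x)-h(x)\}^2,$$

where $h$ ranges over a space of functions that does not depend on the law. Using the minimizer for $\mu$ bounds the upper limit under $\mu_k$ by the value under $\mu$. The inequality $\mu_k\ge(1-o(1))\mu$ gives the matching bound on the lower limit. By polarization, $\langle R\phi,R\psi\rangle$ converges for all $\phi,\psi$, which proves part 1.

In part 2, $\rho_r$ and $\pi_r$ are norms of convergent bilinear forms on finite-dimensional spaces, with functions taken modulo constants in the case of $\pi_r$. The quadratic forms defining these norms converge to positive definite limits. Hence $\rho_r$ and $\pi_r$ converge. ∎

### Proof of Lemma 2

Choose two internally disjoint paths from $i$ to $j$ of least total length. Each of $i,j$ has exactly one neighbor on each path, since otherwise that path could be shortened. So we can choose $r-1$ neighbors of $i$ and $r-1$ neighbors of $j$ off these paths. Each node chosen twice gives a further path of length two. If there are $m-2$ such nodes, the remaining chosen nodes form sets $A$ and $B$ of size $n=r+1-m$. ∎

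### Proof of Theorem 1

*Upper bounds.* Consider any Markov law, with $f\in L_2(i)$ and $g\in L_2(j)$ of norm at most one.

Suppose the set $N$ of neighbors of $i$ has size at most $r$. Then $E_{\Gamma\setminus\{i\}}f=E_Nf\in\mathcal A_r$. Hence $Rf=f-E_Nf$ is orthogonal to $L_2(\Gamma\setminus\{i\})$, which contains $Rg$. The same argument applies with $i$ and $j$ exchanged.

Suppose a set $S$ with $|S|\le1$ separates $i$ from $j$. Let $V$ be the union of $S$ and the component of $i$ in $\mathcal G-S$. Take $h\in L_2(T)$ with $T\subseteq W$ and $|T|\le r$. If $T\subseteq V$, then $E_Vh=h$. Otherwise the Markov property gives $E_Vh\in L_2((T\cap V)\cup S)$, and this subset of $W$ has size at most $r$. Thus the self-adjoint operator $E_V$ preserves $\mathcal A_r$, so it commutes with $R$. Consequently $Rf\in L_2(V)$ and

$$\langle Rf,Rg\rangle=\langle Rf,g\rangle=\langle Rf,E_Vg\rangle=\langle Rf,E_Sg\rangle=0.$$

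Now suppose a set $S$ with $|S|\le r$ separates $i$ from $j$. The functions $f'=f-E_Sf$ and $g'=g-E_Sg$ are orthogonal and have norm at most one. Also $Rf'=Rf$ and $Rg'=Rg$. Hence

$$4\langle Rf,Rg\rangle=\|R(f'+g')\|^2-\|R(f'-g')\|^2\in[-2,2].$$

Together with $\rho_r\le\pi_r\le1$, this proves all the upper bounds.

*Placing variables on the graph.* By Lemma 1, it suffices to prove the lower bounds with pairwise laws that may have zeros. Take $m$ paths and sets $A,B$ as in Lemma 2. Let $S=(S_1,\dots,S_m)$, $Z_A=(Z_1,\dots,Z_n)$ and $Z_B=(Z_{n+1},\dots,Z_{2n})$ be finitely valued, with $Z_A\perp\!\!\!\perp Z_B\mid S$.

Put $X^i=(S,Z_A)$ and $X^j=(S,Z_B)$. Place $S_l$ at every interior node of the $l$th path, the coordinates of $Z_A$ and $Z_B$ at the nodes of $A$ and $B$, and constants elsewhere. This law is pairwise: use the factor $\Pr(s,z_A)$ at $i$, the factor $\Pr(z_B\mid s)$ at $j$, and indicators of consistency elsewhere. The space $\mathcal A_r$ is spanned by the functions of at most $r$ of the variables $S_1,\dots,S_m,Z_1,\dots,Z_{2n}$.

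*The value $1$.* If $\kappa(i,j)>r$, we may take $m=r+1$ and $n=0$, and use the classical parity example. Let the $S_l$ be independent uniform signs. Then $f=g=S_1\cdots S_{r+1}$ is orthogonal to $\mathcal A_r$, so $\rho_r=\pi_r=1$.

*The value $1/2$.* Here $m\le\kappa(i,j)\le r$, so $n\ge1$. Let $C$ take the values $0,\dots,n$ with positive probabilities $w_0,\dots,w_n$. Let $\sigma_1,\dots,\sigma_m,\varepsilon_1,\dots,\varepsilon_{2n}$ be independent uniform signs, independent of $C$. Put $S_1=(C,\sigma_1)$ and $S_l=\sigma_l$ for $l\ge2$. For $1\le l\le2n$, put

$$Z_l=\begin{cases}\varepsilon_l,&C<l\le C+n,\\ \sigma_1\sigma_2,&l=C\ \text{ or }\ l=C+n+1,\\ 0,&\text{otherwise.}\end{cases}$$

The $Z_l$ are independent given $S$, as required. Define

$$\xi_c=1\{C=c\}\,\sigma_1\cdots\sigma_m\,Z_{c+1}\cdots Z_{c+n},\qquad c=0,\dots,n.$$

Then $\xi_0\in L_2(i)$ and $\xi_n\in L_2(j)$. For $t=1,\dots,n$, the product $Z_t\cdots Z_{t+n}$ is nonzero exactly when $C\in\{t-1,t\}$, and

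$$S_3\cdots S_m\,Z_t\cdots Z_{t+n}=\xi_{t-1}+\xi_t. \tag{3}$$

The left side involves $(m-2)+(n+1)=r$ variables, so $R$ annihilates it. Therefore

$$R\xi_0=(-1)^nR\xi_n. \tag{4}$$

We claim that $\zeta=\sum_c(-1)^c\xi_c/w_c$ is orthogonal to $\mathcal A_r$. If $h$ is a function of $r$ of the variables, then

$$\langle\zeta,h\rangle=\sum_c(-1)^cE(\xi_ch\mid C=c).$$

The $c$th term vanishes unless the arguments of $h$ include the $r-1$ variables $S_3,\dots,S_m,Z_{c+1},\dots,Z_{c+n}$. It also vanishes unless the remaining argument is $Z_c$ or $Z_{c+n+1}$, since otherwise $h$ is free of $\sigma_1$ or of $\sigma_2$ on $\{C=c\}$. So we may assume that the arguments of $h$ are the variables on the left of (3), for some $t$. Only $c=t-1$ and $c=t$ then contribute. Under either condition these $r$ variables are independent uniform signs and $\xi_c$ is their product. The two terms cancel, proving the claim.

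Since $\langle R\xi_0,\zeta\rangle=\langle\xi_0,\zeta\rangle=1$ and $\|\zeta\|^2=\sum_cw_c^{-1}$, we have $\|R\xi_0\|^2\ge(\sum_cw_c^{-1})^{-1}$. Take $w_0=w_n=w$, $f=\xi_0/\sqrt w$ and $g=(-1)^n\xi_n/\sqrt w$. These are unit vectors, and $Rf=Rg\ne0$ by (4). Hence $\pi_r=1$ and

$$\rho_r\ge\Big(2+w\sum_{0<c<n}w_c^{-1}\Big)^{-1}.$$

For $n=1$ the right side is $1/2$. For $n>1$ it tends to $1/2$ as $w\to0$ with the other probabilities equal. ∎

### Proof of Theorem 2

Marginal injections do not change the spaces $L_2(T)$, so assume $X\sim N(0,K^{-1})$. For a homogeneous polynomial $F$ of degree $k$, let $[F]$ be its Wick version, that is, $F(X)$ minus its projection onto the polynomials of lower degree. The map $F\mapsto[F]$ is linear and injective. We use the following standard facts (Janson, 1997, Chapters 2–4).

- Wick polynomials of different degrees are orthogonal. For linear forms $\ell_a,\ell_b'$, the inner product is a permanent:
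$$\langle[\ell_1\cdots\ell_k],[\ell'_1\cdots\ell'_k]\rangle=\operatorname{per}\{\operatorname{cov}(\ell_a,\ell'_b)\}_{a,b}. \tag{5}$$
- The Wick polynomials in $X^T$ span a dense subspace of $L_2(T)$.
- The conditional expectation of $[\ell_1\cdots\ell_k]$, given any collection of linear forms, is obtained by replacing each $\ell_a$ by its conditional expectation.

It follows that $\mathcal A_r=\bigoplus_k\mathcal L_k$, where $\mathcal L_k$ is spanned by the Wick monomials of degree $k$ in at most $r$ distinct coordinates of $X^W$. In particular, $R$ preserves degrees.

If $K_{ij}\ne0$, then $\langle RX^i,RX^j\rangle$ is the ordinary partial covariance, which is nonzero. If $i,j$ are nonadjacent and $c_r(i,j)=0$, Theorem 1 gives $\rho_r(i,j)=0$. For nonadjacent nodes with $c_r(i,j)>0$, set $k=r+1$ and

$$\Phi(K)=\langle R[(X^i)^k],\,R[(X^j)^k]\rangle.$$

By (5) and the formula for projection onto the finite-dimensional space $\mathcal L_k$, the function $\Phi$ is rational on $\mathcal K(\mathcal G)$. It suffices to show that it is not identically zero. The required polynomial is then the product of the edge entries of $K$ and the numerators of the finitely many functions $\Phi$.

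*Step 1: shortening the paths.* Apply Lemma 2. Let $s_l$ and $s'_l$ be the first and last interior nodes of the $l$th path, and put $S=\{s_1,\dots,s_m\}$. Let $\mathcal G_0$ be the graph on $\Gamma_0=\{i,j\}\cup S\cup A\cup B$ whose edges join $i$ to $S\cup A$ and $j$ to $S\cup B$. Write $\Phi_0$ and $\mathcal L^0_k$ for the corresponding objects. We show that every value $\Phi_0(K_0)$, with $K_0\in\mathcal K(\mathcal G_0)$, is a limit of values of $\Phi$.

Put $y=x^{\Gamma_0}$. For $v\notin\Gamma_0$, put $e_v=(x^v-x^{v^-})/\delta$ if $v$ lies on one of the paths with predecessor $v^-$, and $e_v=x^v$ otherwise. In the quadratic form $y^\top K_0y+\sum_ve_v^2$, replace each product $x^{s_l}x^j$ by $x^{s'_l}x^j$. The matrix $K_\delta$ of the resulting form in $x$ is supported on $\mathcal G$. In the coordinates $(y,e)$, the form tends to $y^\top K_0y+\|e\|^2$ as $\delta\to0$, because $x^{s_l'}-x^{s_l}$ is $\delta$ times a sum of the $e_v$. So $K_\delta\in\mathcal K(\mathcal G)$ for small $\delta$.

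Identify Wick polynomials of degree $k$ with homogeneous polynomials in $(y,e)$. By (5), their norms under $K_\delta$ converge to a norm $\|\cdot\|_0$ for which substituting $e=0$ is an orthogonal projection. We have $\mathcal L_k^0\subseteq\mathcal L_k$, and this substitution maps $\mathcal L_k$ into $\mathcal L_k^0$. Thus, for every $F$ of degree $k$ in $y$ alone,

$$\operatorname{dist}_\delta(F,\mathcal L_k)=(1+o(1))\operatorname{dist}_0(F,\mathcal L_k)=(1+o(1))\operatorname{dist}_0(F,\mathcal L^0_k).$$

Polarization gives $\Phi(K_\delta)\to\Phi_0(K_0)$. We may therefore assume $\mathcal G=\mathcal G_0$.

*Step 2: a matrix of permanents.* Since $K_{ij}=0$, the precision matrix of $X^W$ is

$$\Omega=K_{WW}-K_{Wi}K_{iW}/K_{ii}-K_{Wj}K_{jW}/K_{jj}. \tag{6}$$

Let $Y=\Omega X^W$. Then $\operatorname{var}Y=\Omega$, $\operatorname{cov}(Y,X^W)=I$ and $\operatorname{cov}(X^i,Y^v)=-K_{iv}/K_{ii}$.

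Because $k=r+1$, the only monomials of degree $k$ in $X^W$ excluded from $\mathcal L_k$ are the squarefree ones. By (5), the vectors $\eta_T=[\prod_{v\in T}Y^v]$, for $T\subseteq W$ with $|T|=k$, form a basis of the orthogonal complement of $\mathcal L_k$ among the Wick polynomials of degree $k$ in $X^W$. Their Gram matrix is

$$M_{T,T'}=\operatorname{per}\Omega_{T,T'}.$$

Let $f=[(X^i)^k]$ and $g=[(X^j)^k]$. Then $Rf$ is $f-E_Wf$ plus the projection of $f$ onto the span of the $\eta_T$, and similarly for $g$. By (1), $f-E_Wf$ and $g-E_Wg$ are orthogonal. Also $\langle f,\eta_T\rangle=k!\prod_{v\in T}(-K_{iv}/K_{ii})$, which vanishes unless $T=S\cup A$. Hence

$$\Phi(K)=(k!)^2\prod_{v\in S\cup A}\frac{K_{iv}}{K_{ii}}\prod_{v\in S\cup B}\frac{K_{jv}}{K_{jj}}\ (M^{-1})_{S\cup A,\,S\cup B}. \tag{7}$$

If $n=0$, then $M$ is a positive scalar and we are done.

Let $n\ge1$, and let $q(\Omega)$ be the cofactor of $M$ corresponding to the entry in (7). It is a polynomial in $\Omega$. Suppose $\Phi\equiv0$. Then $q(\Omega(K))$ vanishes as a rational function. It therefore vanishes at every symmetric $K$ supported on $\mathcal G_0$ with $K_{ii}K_{jj}\ne0$, whether or not $K$ is positive definite. Choose

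$$K_{ii}=1,\quad K_{jj}=-1,\quad K_{is_l}=K_{js_l}=\delta^{-1}\,1\{l\le2\},\quad K_{ia}=-\delta\ \ (a\in A),\quad K_{jb}=\delta\ \ (b\in B).$$

The diagonal of $\Omega$ can be set freely through $K_{WW}$. Letting $\delta\to0$ in (6) gives $q(\Omega^*)=0$, where $\Omega^*$ is as follows. Its diagonal entries are $t$ at $s_1,s_2$ and $1$ elsewhere. Its entries between $\{s_1,s_2\}$ and $H=A\cup B$ are $1$, and all others are $0$.

Fix $t>4n$. Then $\Omega^*$ is positive definite, and so is its matrix of permanents $M^*$, by (5). We reach a contradiction by showing that $(M^*)^{-1}_{S\cup A,S\cup B}>0$.

*Step 3: inverting $M^*$.* The nodes $s_3,\dots,s_m$ are isolated in $\Omega^*$, so $M^*_{T,T'}=0$ unless $T$ and $T'$ contain the same ones. The block in which they are all present is the matrix for $m=2$. So assume $m=2$ and $k=n+2$.

Consider the space with the subsets of $H$ as an orthonormal basis. Let $U$ send a subset to the sum of its one-element extensions, and let $D=U^\top$. Since $|H|=2n$, counting gives the familiar relation (Stanley, 2013, Chapter 4)

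$$DU-UD=2(n-l)\quad\text{on subsets of size }l. \tag{8}$$

Write $T=\sigma\cup J$ and $T'=\sigma'\cup J'$, with $\sigma,\sigma'\subseteq\{s_1,s_2\}$ and $J,J'\subseteq H$. A nonzero term of $\operatorname{per}\Omega^*_{T,T'}$ fixes sets $\tau\subseteq\sigma\cap\sigma'$ and $J_0\subseteq J\cap J'$ pointwise. It matches $\sigma\setminus\tau$ with $J'\setminus J_0$, and $J\setminus J_0$ with $\sigma'\setminus\tau$. Its weight is $t^{|\tau|}$.

Now $(U^aD^b)_{J,J'}$ is $a!\,b!$ times the number of sets $J_0\subseteq J\cap J'$ with $|J\setminus J_0|=a$ and $|J'\setminus J_0|=b$. So the $(\sigma,\sigma')$ block of $M^*$ is $\sum_\tau t^{|\tau|}U^{|\sigma'\setminus\tau|}D^{|\sigma\setminus\tau|}$. In the order $\{s_1,s_2\},\{s_1\},\{s_2\},\emptyset$,

$$M^*=\begin{pmatrix}t^2+2tUD+U^2D^2&tD+UD^2&tD+UD^2&D^2\\ tU+U^2D&t+UD&UD&D\\ tU+U^2D&UD&t+UD&D\\ U^2&U&U&1\end{pmatrix}.$$

The four blocks are indexed by subsets of sizes $n,n+1,n+1,n+2$. The last is empty when $n=1$.

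On subsets of size $n$, put $\Lambda=UD=DU$. On these subsets (8) gives

$$U^2D^2=D^2U^2=\Lambda^2-2\Lambda,\qquad U^2D-DU^2=2U.$$

On subsets of size $n+1$ it gives $UD-DU=2$. Eliminating the last block therefore leaves the Schur complement

$$\begin{pmatrix}t^2+2t\Lambda&(t+2)D&(t+2)D\\ (t+2)U&t+2&2\\ (t+2)U&2&t+2\end{pmatrix}.$$

Eliminating the next two blocks leaves

$$t^2+2t\Lambda-\frac{2(t+2)^2}{t+4}\Lambda=t^2-\frac{8}{t+4}\Lambda.$$

The matrix $\Lambda$ is nonnegative with row sums $n(n+1)$. Since $t>4n$, the first diagonal block of $(M^*)^{-1}$ is the convergent series

$$t^{-2}\sum_{l\ge0}\Big\{\frac{8\Lambda}{t^2(t+4)}\Big\}^l. \tag{9}$$

We have $\Lambda_{J,J'}>0$ whenever $J'$ arises from $J$ by exchanging one element. As $n$ exchanges turn $A$ into $B$, the $(A,B)$ entry of (9) is positive. ∎

Corollary 1 follows because nonadjacent nodes lie on a common cycle exactly when $\kappa(i,j)\ge2$.

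### Proof of Proposition 1

Standardize $X^i$ and $X^j$. The functions $f_k=[(X^i)^k]/\sqrt{k!}$, $k\ge0$, form an orthonormal basis of $L_2(i)$, and $\|E_Wf_k\|=\lambda_i^k$. Put $a_k=\|RE_Wf_k\|$. Then $a_k\le\lambda_i^k$, and $a_k=0$ for $k\le r$.

The decomposition $Rf=(f-E_Wf)+RE_Wf$ is orthogonal. Hence, for $k\ge1$,

$$\frac{a_k^2}{\|Rf_k\|^2}=\frac{a_k^2}{1-\lambda_i^{2k}+a_k^2}\le\lambda_i^{2k}.$$

Since $R$ and $E_W$ preserve degrees, it follows that

$$\|RE_Wf\|\le\lambda_i^{r+1}\|Rf\|\qquad\text{for all }f\in L_2(i), \tag{10}$$

and likewise for $j$. By (1),

$$\langle Rf,Rg\rangle=\langle RE_Wf,RE_Wg\rangle. \tag{11}$$

The upper bound follows from (10) and (11).

For sharpness, let $X^W$ consist of $N=p-2$ independent standard normal variables, and let $V=N^{-1/2}\sum_{v\in W}X^v$. For $l=i,j$, put $X^l=\lambda_lV+(1-\lambda_l^2)^{1/2}\varepsilon_l$, with independent standard normal errors. The squared coefficients of $[V^k]/\sqrt{k!}$ in the orthonormal product Hermite basis are the multinomial probabilities $N^{-k}k!/\prod_v\alpha_v!$. Defining $g_k$ in the same way as $f_k$, we get from (11)

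$$\langle Rf_k,Rg_k\rangle=(\lambda_i\lambda_j)^k\,\Pr(k\text{ uniform draws from }N\text{ items give more than }r\text{ distinct items}). \tag{12}$$

For the first sharpness assertion, take $k=r+1$ and let $N\to\infty$. For the second, take $N=r+1$, choose $k$ large, and then let $\lambda_i,\lambda_j\to1$. ∎

### Proof of Theorem 3

$2\Rightarrow1$. If $\mathcal G$ is not $(r+1)$-connected, some nonadjacent pair has $\kappa(i,j)\le r$. Then $\rho_r(i,j)\le1/2$ by Theorem 1, so $\theta_{ij}=1$ cannot be approximated.

$1\Rightarrow2$. We borrow two ideas. Small random subsets of a finite abelian group have small nontrivial Fourier coefficients (Alon and Roichman, 1994). Translation-invariant edge constraints can be chosen so that short cycles close only in prescribed ways (Ruzsa and Szemerédi, 1978).

*Step 1: construction.* Let $\mathcal T$ be the family of $r$-subsets of $\Gamma$, and let $\mathcal P$ be the family of pairs. Fix a small $\delta>0$. Each node takes values in the multiplicative group

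$$\mathbb G=\{\pm1\}^{\mathcal P}\times\{\pm1\}^N.$$

Let $Z$ be uniform on $\mathbb G$ and let $Y_T$, $T\in\mathcal T$, be uniform on $\{1,\dots,L\}$, all independent. Put

$$X^v=Z\prod_{T\in\mathcal T}\gamma_{T,v}(Y_T). \tag{13}$$

Here $\gamma_{T,v}=(\alpha_{T,v},\beta_{T,v})$ is a fixed map from $\{1,\dots,L\}$ to $\mathbb G$, identically $1$ when $v\in T$. We now choose the other maps.

The number $\nu\ge1$ of sets $T\in\mathcal T$ not containing a given pair is the same for all pairs. For each $e=\{a,b\}\in\mathcal P$, choose a rational $t_e\in[0,1)$ with $|t_e^\nu-\theta_{ab}|<\delta$. For each $T$, we require the signs $\alpha^e_{T,v}=\alpha^e_{T,v}(Y_T)$ to have the following joint law.

- The families belonging to different pairs $e$ are independent.
- For fixed $e$, the signs with $v\notin T\cup e$ are uniform, mutually independent, and independent of $(\alpha^e_{T,a},\alpha^e_{T,b})$.
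- If $e\not\subseteq T$, then $E(\alpha^e_{T,a}\alpha^e_{T,b})=t_e$. If $e\cap T=\emptyset$, each of these two signs is uniform.

This law has rational probabilities, so it can be realized whenever $L$ is a multiple of a suitable integer $L_0$. Each $\alpha^e_{T,v}$ with $v\notin T$ has mean $0$ or $t_e$.

A character $\chi$ of $\mathbb G$ multiplies the coordinates in some sets $F\subseteq\mathcal P$ and $J\subseteq\{1,\dots,N\}$. We choose the $\beta$ maps to satisfy two conditions.

(a) No product of between $1$ and $2p|\mathcal T|$ elements $\beta_{T,v}(y)$, with $v\notin T$ and distinct indices $(T,v,y)$, equals $1$.

(b) If $J\ne\emptyset$, $u\notin T$ and $v\ne u$, then $|E\chi(\gamma_{T,u}(Y_T)\gamma_{T,v}(Y_T))|\le\delta$.

To see that this is possible, take $L=L_0N^2$ and choose the elements $\beta_{T,v}(y)$, $v\notin T$, independently and uniformly. Condition (a) fails with probability at most $(p|\mathcal T|L+1)^{2p|\mathcal T|}2^{-N}$. Each expectation in (b) is an average of $L$ independent uniform signs. By Hoeffding's inequality, (b) fails with probability at most $2^{|\mathcal P|+N+1}p^2|\mathcal T|e^{-L\delta^2/2}$. Both bounds tend to zero as $N\to\infty$.

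Fix maps satisfying (a) and (b). Taking $v\in T$ in (b) also gives $|E\chi(\gamma_{T,u}(Y_T))|\le\delta$ when $J\ne\emptyset$ and $u\notin T$.

*Step 2: the law is pairwise.* Call $x\in\mathbb G^p$ *admissible* on the edge $\{u,v\}$, with witness $y=(y_T)$, if

$$x^ux^v=\prod_T\gamma_{T,u}(y_T)\gamma_{T,v}(y_T). \tag{14}$$

Every value of (13) is admissible on every edge. Conversely, suppose $x$ is admissible on each edge $e$, with witness $y^e$.

Since $\mathcal G$ is 2-connected, any two edges $e,e'$ at a node $v$ lie on a common cycle. Multiply (14) around this cycle. The left side is $1$, and the right side has at most $2p|\mathcal T|$ factors. By (a), every index $(T,v,y)$ with $v\notin T$ occurs an even number of times. The only factors indexed by $(T,v)$ come from $e$ and $e'$. Hence $y^e_T=y^{e'}_T$ whenever $v\notin T$.

Since $\mathcal G-T$ is connected, all edges with an endpoint outside $T$ have the same value of $y_T$. For edges inside $T$, equation (14) does not involve $y_T$. So one witness $y$ serves for all edges. As $\mathcal G$ is connected, $x$ is the value of (13) at $Y=y$ and some $Z=z$.

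Moreover, $x$ determines $(z,y)$. Indeed, comparing two witnesses in (14), on an edge with an endpoint outside $T$, shows by (a) that their $T$th coordinates agree. Thus $X$ is uniform on the set of points admissible on every edge. Its mass function is proportional to a product of edge indicators.

*Step 3: the residuals.* Fix $i\ne j$. The functions $f_\chi=\chi(X^i)$ and $g_\chi=\chi(X^j)$ form orthonormal bases of $L_2(i)$ and $L_2(j)$. Translations of $Z$ act unitarily and preserve $\mathcal A_r$, so they commute with $R$. Hence residuals belonging to different characters are orthogonal, and

$$\rho_r=\max_{\chi\ne1}|\langle Rf_\chi,Rg_\chi\rangle|,\qquad\pi_r=\max_{\chi\ne1}\frac{|\langle Rf_\chi,Rg_\chi\rangle|}{\|Rf_\chi\|\,\|Rg_\chi\|}, \tag{15}$$

provided the denominators are positive, as we now check.

Let $\mathcal T_W=\{T\in\mathcal T:T\subseteq W\}$, which is nonempty because $p\ge r+2$. Let $Q_T$ be the operator that integrates out $Y_T$. Since $X^T$ does not involve $Y_T$, the orthogonal projection $\prod_{T\in\mathcal T_W}(I-Q_T)$ annihilates $\mathcal A_r$. Applying it to $f_\chi=\chi(Z)\prod_T\chi(\gamma_{T,i}(Y_T))$ gives

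$$\|Rf_\chi\|^2\ge\prod_{T\in\mathcal T_W}(1-m_T^2),\qquad m_T=E\chi(\gamma_{T,i}(Y_T)). \tag{16}$$

For $\chi\ne1$ we have $|m_T|<1$: by (b) if $J\ne\emptyset$, and because every $t_e<1$ if $J=\emptyset$. Thus $Rf_\chi\ne0$, and likewise $Rg_\chi\ne0$. There are three cases for $\chi\ne1$.

1. Suppose $J\ne\emptyset$. By (b) and (16), $|\langle f_\chi,g_\chi\rangle|\le\delta$ and $\|Pf_\chi\|^2,\|Pg_\chi\|^2\le|\mathcal T|\delta^2$. Both terms for $\chi$ in (15) are then at most $(\delta+|\mathcal T|\delta^2)/(1-|\mathcal T|\delta^2)$.

2. Suppose $J=\emptyset$ and $F$ contains a pair $e\ne\{i,j\}$. By symmetry assume $i\notin e$. For each $T\in\mathcal T_W$, the sign $\alpha^e_{T,i}$ is uniform and independent of all the other $\alpha$ signs. Hence $\langle f_\chi,g_\chi\rangle=0$ and every $m_T$ in (16) is zero. So $Rf_\chi=f_\chi$ and $\langle Rf_\chi,Rg_\chi\rangle=0$.

3. Suppose $J=\emptyset$ and $F=\{e\}$ with $e=\{i,j\}$. Then (16) gives $Rf_\chi=f_\chi$, and likewise $Rg_\chi=g_\chi$. Their inner product is $t_e^\nu$.

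So $\rho_r(i,j)$ and $\pi_r(i,j)$ both equal $\theta_{ij}+O(\delta)$, with a constant depending only on $p$. The marginals of $X$ are uniform, and $R$ annihilates only the constants in $L_2(i)$ and $L_2(j)$. Taking $\delta$ small and applying part 2 of Lemma 1 completes the proof. ∎

### Proof of Corollary 2

Use the preceding construction with $r=1$. In the character bases, $\Upsilon$ is the direct sum over $\chi\ne1$ of the $p\times p$ matrices $\{E\chi(X^u)\chi(X^v)\}_{u,v}$. The three cases above identify these matrices.

If $J\ne\emptyset$, the matrix is within $p\delta$ of the identity in operator norm. If $J=\emptyset$ and $|F|\ge2$, it is the identity. If $J=\emptyset$ and $F=\{e\}$, it is the identity with $t_e^\nu$ in the two off-diagonal positions of $e$. In the last case the inverse has $-t_e^\nu/(1-t_e^{2\nu})$ in those positions and no other off-diagonal entries.

The stated inequalities therefore hold for small $\delta$. The alphabets are finite and the marginals are positive, so $\|\Upsilon-I\|$ and the norms $\|\Theta_{ij}\|$ are continuous at this law. The inequalities persist for the approximating laws of Lemma 1. ∎
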